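# Dual Regularization Can Make Rolling-Horizon Price Signals Exponentially Sensitive to the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-term electricity prices are computed as Lagrange multipliers of sampled stochastic programs, so different samples give different prices. Erbs, Lage, Sagastizábal and Solodov proposed to reduce this effect by regularizing the multipliers of two-stage problems solved in a rolling horizon. We show that the regularization can have the opposite effect. For each $1<\gamma<2$ we construct a periodic hydro-thermal system with three reservoirs and independent weekly inflows. Over $T$ weeks, $O(\log T)$ scenarios make its unregularized mean prices reproducible to a fixed small tolerance. For every fixed, sufficiently small, positive regularization parameter, the number of scenarios needed grows at least like $\gamma^{2T}$. With $n$ reservoirs one can take $\gamma=n^{(1/2-o(1))n}$. Conversely, one week never multiplies a difference in storage by more than the largest determinant of an $n\times n$ zero-one matrix. Our amplification rates are therefore optimal for $3\le n\le6$, and optimal up to the $o(1)$ for large $n$. Throughout, ties between optimal decisions are broken in favor of full reservoirs.

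## 1 Introduction

In a hydro-dominated power system, the marginal value of water is read from the multipliers of a stochastic program whose inflow scenarios are drawn at random. Erbs, Lage, Sagastizábal and Solodov [5] describe the resulting difficulty through two managers of one company. They use the same model with different samples, and should obtain nearly the same prices.

To bring this about, [5] adds to the dual recourse problem a quadratic term with parameter $\beta>0$, following [9]. The theory in both works concerns a single two-stage problem. The method applied to the Northern European system solves one such problem per week and passes the resulting reservoir levels to the next week. In those experiments the regularized rolling horizon (RRH) gives more stable prices than the unregularized one (RH).

It is natural to ask whether this observation can be turned into a guarantee. We show that it cannot, even with a loss polynomial in the horizon. The solution of a linear program typically stays at the same vertex when the scenario frequencies change slightly. After regularization it moves with the frequencies, by about $\beta/\sqrt N$ for $N$ scenarios. The rolling horizon can then amplify this displacement week after week.

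**Related works and contributions.** Let $\operatorname{Sens}(\beta,N,T)$ be the expected largest difference between the two managers' mean prices over $T$ weeks. Our first contribution, Theorem 3.2, is a single system for which
$$
\operatorname{Sens}(0,N,T)\le C\sqrt{\frac{\log T}{N}},\qquad
\operatorname{Sens}(\beta,N,T)\ge c\min\Big\{1,\frac{\beta\gamma^T}{\sqrt N}\Big\},
$$
whenever $0<\beta\le\beta_0$, $T\ge C$ and $N\ge C\log T$. The system and the constants depend on $\gamma$ and on the number $n$ of reservoirs, but not on $\beta$, $N$ or $T$. For $n=3,4,5,6$ the base $\gamma$ can be arbitrarily close to $2,3,5,9$. For large $n$ it can be $n^{(1/2-o(1))n}$.

Our second contribution, Theorem 4.1, limits how fast a disagreement can propagate in any system of the type considered in [5]. The weekly factor is at most the largest determinant $\Delta_n$ of an $n\times n$ zero-one matrix. The first six values of $\Delta_n$ are $1,1,2,3,5,9$ [15], and $\Delta_n\le n^{n/2}$ by Hadamard's inequality.

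The stability of RH in our example is an instance of the exact convergence of sampled piecewise linear programs, due to Shapiro and Homem-de-Mello [13]. Sample size estimates exponential in $T$ are familiar for multistage scenario trees [12]. Here every problem has two stages, and the exponential requirement disappears at $\beta=0$.

Boldrin and Montrucchio [2] and Nishimura and Yano [10] showed that discounted convex and linear dynamic programs can have chaotic policies. We borrow the stretching and folding mechanism from that literature. The cost of rolling-horizon policies is studied in [8, 14], and their response to biased inflow forecasts in [3]. We know of no earlier lower bound on the sample sensitivity of rolling-horizon prices.

Our large amplification factors use the ill-conditioned matrices of Alon and Vu [1]. The proof of Theorem 4.1 adapts the classical circuit argument for sensitivity in separable convex problems [4, 6, 7] to networks coupled through their storage variables.

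**Organization of the paper.** Section 2 describes the model and the method. Section 3 explains the mechanism on a small case, constructs the system and proves the lower bound. Section 4 bounds the amplification in general.

## 2 Formulation of the rolling-horizon problem

### 2.1 System and notation

We use the model of [5, Sections 2 and 5.1.1], with conversion factors equal to one. At time $t$, reservoir $j$ has storage $v_j^t$, generation $gh_j^t$, spillage $sp_j^t\ge0$ and inflow $\mathcal I_j^t$. Thermal plant $i$ generates $gt_i^t$. The water balances and the demand equations of the zones $l$ are
$$
v_j^t-v_j^{t-1}+gh_j^t+sp_j^t=\mathcal I_j^t,\qquad
\sum_{j\in\mathbb J_l}gh_j^t+\sum_{i\in\mathbb I_l}gt_i^t+(\text{net imports})_l^t=\mathcal D_l^t. \tag{1}
$$
Storage, generation and line flows have deterministic bounds that may depend on $t$. Only thermal generation has a cost, and that cost is linear. The inflows $\xi_w$ of week $w$ are revealed when the week begins.

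For $y\in\mathbb R^n$ and $B\subseteq\{1,\dots,n\}$, write $y(B)=\sum_{j\in B}y_j$, and let $\mathbf 1_B$ be the indicator vector of $B$. The Euclidean norm is $|y|$. We mostly use the norm
$$
\|y\|=\max_B|y(B)|=\max\Big\{\sum_j y_j^+,\ \sum_j y_j^-\Big\}.
$$

### 2.2 The regularized rolling horizon

Let $\varphi_w(v,v')$ be the least cost of operating week $w$ from storage $v$ to storage $v'$, given its inflows. Let $Q_w^0(v,\xi)$ be the least cost of weeks $w+1,\dots,T$ from storage $v$, when the whole scenario $\xi$ is known. Infeasible problems have value $+\infty$. RRH replaces the first water balances of week $w+1$ by a quadratic penalty, which gives
$$
Q_w^\beta(v,\xi)=\min_{y\in\mathbb R^n}\Big\{Q_w^0(v+y,\xi)+\frac{|y|^2}{2\beta}\Big\}. \tag{2}
$$

A manager draws $N$ independent scenarios $\xi^1,\dots,\xi^N$ from the true distribution, independently of the realized inflows. In week $w<T$ the manager chooses
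$$
v^w\in\operatorname*{argmin}_v\ \varphi_w(v^{w-1},v)+\Phi_w(v),\qquad
\Phi_w(v)=\frac1N\sum_{\nu=1}^NQ_w^\beta(v,\xi^\nu). \tag{3}
$$
The case $\beta=0$ is RH. If there are several minimizers, the manager takes the one closest in Euclidean norm to the vector of upper storage bounds. In our analysis of the example, this rule serves only to exclude needless spillage.

The price signals are the multipliers of the coupling water balances. They are vectors $\pi^\nu$ with
$$
-\pi^\nu\in\partial Q_w^\beta(v^w,\xi^\nu),\qquad
m_w:=\frac1N\sum_\nu\pi^\nu\in\partial_v\varphi_w(v^{w-1},v^w). \tag{4}
$$
They are unique if $\beta>0$. If $\beta=0$, any measurable selection is allowed.

Two managers start from the same storage, face the same realized inflows and use independent samples. Marking the second manager's quantities with a prime, we define
$$
\operatorname{Sens}(\beta,N,T)=\mathbb E\max_{w<T}\|m_w-m_w'\|.
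$$
A difference of means also bounds from below the Wasserstein distance between the price distributions, which is an indicator used in [5].

## 3 Unreliability of regularized price signals

### 3.1 An illustrative case

Let $x_1,x_2,x_3$ be the deviations of three reservoirs from a nominal level. Suppose that reservoir 1 ends the week with $x_1=s$, while reservoirs 2 and 3 share a fixed amount of water, so that $x_2+x_3=0$.

Next week a drought may hit reservoirs 1 and 2, or it may hit reservoir 3. For suitable thermal costs, the best hedge puts $x_1+x_2$ at a breakpoint of the merit order, say $0$. Then $x=(s,-s,s)$. In a normal week there is no drought and reservoir 2 overflows, so the deviation that survives is $x_1+x_3=2s$.

Under RH the breakpoint does not depend on the sample, and both managers follow the same trajectory. Under RRH the hedge becomes $x_1+x_2=-2\beta\varrho$, where $\varrho$ is the ratio of the two sampled drought frequencies. The surviving deviation is $2s+2\beta\varrho$. A sampling error has entered the state, and later weeks double it.

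Two more ingredients are needed. A *folding* week keeps the state bounded. A *neutral* week lets a planner with perfect foresight avoid all later costs, so that the recourse functions can be computed exactly.

### 3.2 Amplifiers and the main result

Let $n\ge3$ and $R=\{2,\dots,n\}$. An *amplifier* is a family of sets $B_1,\dots,B_{n-2}$ such that $e_1,\mathbf 1_R,\mathbf 1_{B_1},\dots,\mathbf 1_{B_{n-2}}$ form a basis of $\mathbb R^n$. It determines vectors $a,b^1,\dots,b^{n-2}$ by
$$
a_1=1,\quad a(R)=a(B_j)=0,\qquad b_1^i=b^i(R)=0,\quad b^i(B_j)=\delta_{ij}.
$$
Its *gain* is $\|a\|=\sum_ja_j^+$. By linear independence, each $B_i\cap R$ is a nonempty proper subset of $R$. The *neutral amplifier* has $B_i=\{i+1\}$, $a=e_1$, $b^i=e_{i+1}-e_n$ and gain 1.

**Proposition 3.1.** *For $3\le n\le6$ there is an amplifier of gain $\Delta_n$. As $n\to\infty$, there are amplifiers of gain $n^{(1/2-o(1))n}$.*

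*Proof.* In each row below, elimination shows that $a$ is the unique solution of its defining equations.

| $n$ | sets $B_i$ | $a$ | gain |
|---|---|---|---|
| 3 | $\{1,2\}$ | $(1,-1,1)$ | 2 |
| 4 | $\{1,2\},\{1,3\}$ | $(1,-1,-1,2)$ | 3 |
| 5 | $\{1,3,4\},\{1,3,5\},\{1,2,4,5\}$ | $(1,3,1,-2,-2)$ | 5 |
| 6 | $\{1,3,6\},\{1,3,4,5\},\{1,2,4,6\},\{1,2,5,6\}$ | $(1,5,3,-2,-2,-4)$ | 9 |

Alon and Vu [1] proved that there are invertible zero-one matrices of order $h$ whose inverse has an entry of absolute value $h^{(1/2+o(1))h}$. Take such a matrix $A$ with $h=n-2$. Index its columns by $2,\dots,n-1$, and order its rows so that the large entry lies in the first column of $A^{-1}$. Let $B_i$ be the support of row $i$, with the element 1 added to $B_1$. This is an amplifier, and $(a_2,\dots,a_{n-1})$ is the negative of that column. ∎

**Theorem 3.2.** *Fix an amplifier of gain $g>1$ and a number $1<\gamma<g$. There are constants $c,C,\beta_0>0$ and a one-zone system with $n$ reservoirs, periodic data and independent weekly inflows, such that*
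$$
c\min\Big\{1,\frac{\beta\gamma^T}{\sqrt N}\Big\}\ \le\ \operatorname{Sens}(\beta,N,T)\ \le\ C\,(1+\beta g^T)\sqrt{\frac{\log T}{N}} \tag{5}
$$
*for all $0\le\beta\le\beta_0$, $T\ge C$ and $N\ge C\log T$.*

Fix a tolerance $\eta<c$, and consider the sample size from which on $\operatorname{Sens}\le\eta$. For RH it is $O(\eta^{-2}\log T)$. For RRH with any fixed $\beta\in(0,\beta_0]$, it is at least $(c\beta/\eta)^2\gamma^{2T}$ for all large $T$.

In the rest of this section, $c$ and $C$ denote positive constants that depend only on the amplifier and on $\gamma$.

### 3.3 Construction of the system

**Constants.** Since $\gamma<g$, we can choose $\varepsilon\in(0,1)$ and an integer $k\ge1$ such that, with $q=k+2$,
$$
7\,(g^{-1/2}+\varepsilon)^k\le\gamma^{-q/2}. \tag{6}
$$
Put
$$
L=\Big\lceil2\sum_{i=0}^{k+1}g^i\Big\rceil,\quad M=gL+1,\quad \ell=2M+4,\quad r_*=\ell+L+1,\quad K=2(q+1)r_*,
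$$
$$
P=2L+2,\qquad \Lambda=4^P,\qquad p=\frac{\varepsilon}{3n\Lambda}.
$$
Choose $0<\beta_0\le1/(16n\Lambda)$ so that $3\beta_0\sum_i|B_i|\,\|b^i\|\le1$ for both the given and the neutral amplifier.

**Thermal cost.** The merit order gives a continuous convex cost $G(\theta)$ for total thermal output $\theta$. We set $G=0$ on $(-\infty,0]$. Its slope is 1 on $(0,\ell)$, is $4^i$ on $(\ell+i-1,\ell+i)$ for $1\le i<P$, and is $\Lambda$ afterwards.

**Types of weeks.** A cycle of $q$ weeks consists of one *neutral* week, $k$ *amplifying* weeks and one *folding* week, in this order. Week 1 is neutral, and week 0 counts as folding.

We write end-of-week storage as $v_j=K+x_j$, use $x$ as the variable, and start from $x^0=0$. The storage bounds are $x\in X_w$. Here $X_w=[-K,K]^n$, with the additional restriction $x_j=0$ for $j\ge4$ in folding weeks.

**Random outcomes.** A week's inflows are determined by an outcome $(B,F,r)$ and a number $u$ uniform on $[0,1]$. All these random objects are independent. We call the reservoirs in $B$ *dry* and those in $F$ *flooded*. The law of the outcome depends on the type of the *preceding* week.

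| preceding week | probability | $B$ | $F$ | $r$ |
|---|---|---|---|---|
| amplifying or neutral | $p$ for each $i$ | $B_i$ | $\emptyset$ if $1\in B_i$, otherwise $R\setminus B_i$ | $\ell$ |
| | $2p$ for each $i$ | $R\setminus B_i$ | $R\cap B_i$ | $\ell/2$ |
| | the rest | $\emptyset$ | $F_0$ | $0$ |
| folding | $p$ | $\{1,2\}$ | $\emptyset$ | $r_*$ |
| | $2p$ | $\{1,3\}$ | $\emptyset$ | $r_*$ |
| | the rest | $\emptyset$ | $\{1,3\}$ | $0$ |

After an amplifying week we use the given amplifier and $F_0=\{j:a_j<0\}$. After a neutral week we use the neutral amplifier and $F_0=\{n\}$. In both cases $F_0$ is a nonempty proper subset of $R$. Outcomes with $B\ne\emptyset$ are *droughts*, and the others are *normal*. A drought occurs with probability at most $\varepsilon$.

**Physical data.** A week has four active days; idle days may be inserted after the second. Thermal plants are available on day 1 only. Let $H=10nK$, $V=2H$ and $S=(B\cup F)^c$. Let $\kappa=2K|S|$ if $B\neq\emptyset$, and $\kappa=2K|S|+2nK$ otherwise. Inflows not listed are zero.

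| day | demand | turbine capacities | storage bounds | inflows |
|---|---|---|---|---|
| 1 | $nH-2nK$ | $H$ | $[0,V]$ | $H-K-(2nK+r)/\lvert B\rvert$ on $B$; $H+K$ elsewhere |
| 2 | $0$ | $0$ | $[0,V]$ | $V$ on $F$ |
| 3 | $nV$ | $nV$ | $[0,V]$ for $j=1$; $\{0\}$ on $R$ | $K+u-\kappa+(n-\lvert F\rvert)V$ for $j=1$ |
| 4 | $(n-1)K$ | $0$ for $j=1$; $2K$ on $R$ | $x\in X_w$ | $2K$ on $R$ |

All inflows are nonnegative, because $r\le K$, $\kappa\le4nK$ and $|F|<n$.

**Lemma 3.3.** *Let $x\in[-2K,2K]^n$ and $s=x(S)+u$. If $\bar x\in X_w$ and $\bar x(R)\le0$, then*
$$
\varphi_w(x,\bar x)=G\big(\max\{r-x(B),\ \bar x_1-x(F^c)+r-u\}\big)=G\big(r-x(B)+(\bar x_1-s)^+\big). \tag{7}
$$
*For all other $\bar x$, the value is $+\infty$.*

*Proof.* Let $\theta\ge0$ be the thermal output. On day 1 a dry reservoir has $H+x_j-(2nK+r)/|B|\in[0,H]$ units available. Every other reservoir has $H+2K+x_j\in[H,V]$. Meeting the demand therefore requires $\theta\ge r-x(B)$.

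The reservoirs outside $F$ must generate at least $|F^c|H-2nK-\theta$. Together they retain at most $x(F^c)-r+\theta+\kappa$. After day 2, each flooded reservoir holds at most $V$. The balance of day 3 then gives
$$
\bar x_1\le x(F^c)-r+\theta+u,
$$
and day 4 gives $\bar x(R)\le0$.

Conversely, let $\theta$ be the least nonnegative number satisfying both inequalities on $\theta$. Then $\theta\le(2n+2)K$. On day 1, let each flooded reservoir generate $H$, and let the others generate exactly $|F^c|H-2nK-\theta$. This amount is nonnegative and within their means. Fill the flooded reservoirs on day 2. On day 3, turbine all the water in $R$, which is less than the demand. Supply the remainder from reservoir 1, and spill it down to $K+\bar x_1$. On day 4, release $K-\bar x_j$ from each $j\in R$, spilling what exceeds the demand. ∎

By (7) and dynamic programming, $Q_w^0$ is finite on $[-2K,2K]^n$ and $\Lambda$-Lipschitz there in each coordinate. The gradient of the Moreau envelope (2) is no longer than any subgradient of $Q_w^0$ at the same point. Hence
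$$
|\pi^\nu|\le\Lambda\sqrt n\quad\text{for every sample, every week and every }\beta\ge0. \tag{8}
$$

### 3.4 Weekly decisions and prices

Near the nominal storage, only the coming week contributes to the recourse function.

**Lemma 3.4.** *Let $(B,F,r)$ be the outcome of week $w+1$ in a scenario $\xi$. For $\|x\|\le M+1$ and $0\le\beta\le\beta_0$,*
$$
-\partial Q_w^\beta(x,\xi)=\big\{\lambda\mathbf 1_B:\ \lambda\in\partial G\big(r-x(B)-\beta|B|\lambda\big)\big\}. \tag{9}
$$

*Proof.* We first show that $Q_w^0(x,\xi)=G(r-x(B))$ for $\|x\|\le M+2$. The inequality $\ge$ follows from (7).

For the reverse inequality, end every week with $\bar x_1=\min\{0,x(F^c)-r+u\}$, where $x$ is that week's initial storage. By (7), the week then costs $G(r-x(B))$.

Choose the other coordinates using the outcome $(B^+,F^+,r^+)$ of the following week. The table of outcomes shows that there are distinct $j_+,j_-\in R$ with
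$$
j_+\notin F^+,\qquad j_-\notin B^+,\qquad j_+\in B^+\text{ if }B^+\ne\emptyset,\qquad j_-\in F^+\text{ if }F^+\ne\emptyset.
$$
In a folding week they can be taken in $\{2,3\}$. Set $\bar x_{j_\pm}=\pm K$, and set the remaining coordinates in $R$ to zero. In week $T$, set all coordinates in $R$ to zero.

Suppose that a week after $w+1$ starts with $-K/2\le x_1\le0$. If $B\neq\emptyset$, then $x(B)\ge K/2\ge r$. So the week costs nothing, whatever its outcome. If $F=\emptyset$, the first coordinate decreases by at most $r_*$. If $F\neq\emptyset$, then $x(F^c)\ge K/2\ge r$, and the first coordinate returns to 0.

The last case occurs after every neutral week, hence at least once in any $q$ consecutive weeks. At the end of week $w+1$ the first coordinate is at least $-(M+2)-r_*$. It therefore never falls below $-(M+2)-qr_*\ge-K/2$. The plan is feasible, and only week $w+1$ has a cost.

This proves (9) for $\beta=0$. For $\beta>0$ and $B\ne\emptyset$, the inclusion in (9) has a unique solution $\lambda\in[0,\Lambda]$. The vector $y=\beta\lambda\mathbf 1_B$ has $\|y\|<1$ and satisfies the optimality condition $-y/\beta\in\partial Q_w^0(x+y,\xi)$ of (2). Thus $\nabla Q_w^\beta(x,\xi)=-y/\beta$. If $B=\emptyset$, take $y=0$. ∎

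Call a sample *good* if, in every week, the frequency of each drought is between $6/7$ and $8/7$ times its probability. By Hoeffding's inequality,
$$
\mathbb P(\text{the sample is not good})\le CTe^{-cN}. \tag{10}
$$
Droughts come in pairs with probabilities $p$ and $2p$. For the problem of week $w$, let $f_i$ and $\varrho_if_i$ be the frequencies of the $i$-th pair in week $w+1$. In a good sample, $\varrho_i\in[3/2,3]$. In a folding week there is only one pair, and we omit the index.

**The folding map.** Fix $\varrho\in[3/2,3]$. For $i=1,\dots,P-1$ in turn, let $(t_1,t_2,\lambda)$ traverse four segments.

| segment | $t_1$ | $t_2$ | $\lambda$ |
|---|---|---|---|
| I | from $i-1$ to $i$ | $i-1$ | $4^i$ |
| II | $i$ | $i-1$ | from $4^i$ to $\varrho4^i$ |
| III | $i$ | from $i-1$ to $i$ | $\varrho4^i$ |
| IV | $i$ | $i$ | from $\varrho4^i$ to $4^{i+1}$ |

Along this path, $\lambda\in\partial G(\ell+t_1)$ and $\lambda/\varrho\in\partial G(\ell+t_2)$. Define $s$ and $z$ by
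$$
r_*-s-z=\ell+t_1+2\beta\lambda,\qquad r_*-s+z=\ell+t_2+2\beta\lambda/\varrho. \tag{11}
$$
Equivalently,
$$
s=L+1-\frac{t_1+t_2}2-\beta\lambda\Big(1+\frac1\varrho\Big),\qquad
z=\frac{t_2-t_1}2-\beta\lambda\Big(1-\frac1\varrho\Big).
$$
The value of $s$ decreases from at least $L$ to at most $-L$. This defines a continuous function $z(s)\in[-1,0]$ and a nonincreasing function $\lambda(s)$ on $[-L,L]$. When $\beta=0$, segments II and IV collapse to finitely many jumps of $\lambda$, where we choose any of the possible values.

**Lemma 3.5.** *Let the sample be good, and put $s_w=x^{w-1}(S)+u$, using the realized data of week $w$. Then $|s_w|\le L$ for all realized inflows. In an amplifying or neutral week,*
$$
x^w=s_wa-\beta\sum_i|B_i|\varrho_ib^i,\qquad
m_w=\sum_i\varrho_if_i\,(\mathbf 1_{B_i}+\mathbf 1_{R\setminus B_i}). \tag{12}
$$
*In a folding week,*
$$
x^w=(s_w,z(s_w),-z(s_w),0,\dots,0),\qquad
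m_w=f\lambda(s_w)\,(2,1,1,0,\dots,0), \tag{13}
$$
*where the formula for $m_w$ holds almost surely.*

*Proof.* We argue by induction, assuming that $|s_w|\le L$ and that the realized outcome satisfies $r-x^{w-1}(B)\ge0$. Both hold for $w=1$. Let $x$ and $m$ be the vectors proposed in (12) or (13). Then $\|x\|\le M$, $x_1=s_w$ and $x(R)=0$.

*Optimality.* In case (12), assign the price $\varrho_i\mathbf 1_{B_i}$ to the first drought of pair $i$, and $\mathbf 1_{R\setminus B_i}$ to the second. The corresponding arguments of $\partial G$ in (9) are $\ell$ and a point of $(0,\ell)$. So these prices satisfy (9).

In case (13), assign $\lambda\mathbf 1_{\{1,2\}}$ and $(\lambda/\varrho)\mathbf 1_{\{1,3\}}$. These satisfy (9) by (11). Normal outcomes have price zero. In both cases the mean price is $m$, so $-m\in\partial\Phi_w(x)$.

Let $\alpha$ be the first coordinate of $m$. The choice of $p$ gives $0\le\alpha<1$. On the coordinates in $R$ that are not fixed by $X_w$, the vector $m$ has a common value $\mu>0$. Since $G$ has slope at least 1 on $(0,\infty)$, every feasible $\bar x$ satisfies
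$$
\varphi_w(x^{w-1},\bar x)-\varphi_w(x^{w-1},x)\ \ge\ (\bar x_1-s_w)^+\ \ge\ \alpha(\bar x_1-s_w)+\mu\bar x(R)\ =\ \langle m,\bar x-x\rangle. \tag{14}
$$
Hence $x$ solves (3).

*Uniqueness of the decision.* Any other solution $\bar x$ gives equality in (14) and admits the same scenario prices. Thus $\bar x(R)=0$ and $\bar x_1\le s_w$, with $\bar x_1=s_w$ if $\alpha>0$.

By convexity it suffices to consider $\bar x$ near $x$, where (9) applies. A multiplier strictly between two consecutive slopes of $G$ then forces $\bar x(B)=x(B)$. In a folding week this applies to at least one of $\lambda$ and $\lambda/\varrho$, and $\alpha>0$. So $\bar x=x$.

In the other weeks it applies to every $\varrho_i$, so $\bar x-x=(\bar x_1-s_w)a$. In an amplifying week some $B_i$ contains 1, because $a\ne e_1$. Then $\alpha>0$ and $\bar x=x$. In a neutral week, $\bar x$ can differ from $x$ only by having less water in reservoir 1, and the tie-breaking rule selects $x$.

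*Uniqueness of the mean price.* Only $\beta=0$ needs an argument. By (4) and (7), any mean price is constant on the free coordinates in $R$.

In case (12), the second drought of each pair has multiplier 1. Let $\bar\lambda_i$ be the average multiplier of the first. Then $\sum_if_i(\bar\lambda_i-\varrho_i)\mathbf 1_{B_i}$ lies in the span of $e_1$ and $\mathbf 1_R$. Hence $\bar\lambda_i=\varrho_i$.

In case (13), the two average multipliers must have ratio $\varrho$. Except for finitely many values of $s_w$, the function $G$ is differentiable at one of the two arguments, and this determines both averages. The exceptional values have probability zero, because $u$ is uniform.

*Induction step.* The arguments of $\partial G$ found above are positive. So $r-x^w(B)\ge0$ for every possible next outcome. After a folding week, $x^w(S)=\pm z(s_w)$, which gives $|s_{w+1}|\le2$. After any other week, $|s_{w+1}|\le g|s_w|+2$. Since $|s_1|\le1$, the definition of $L$ gives $|s_{w+1}|\le L$. ∎

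The last lemma says that folding rarely brings nearby states much closer, and that different states produce different prices.

**Lemma 3.6.** *Let $d>0$, $[y,y+d+1]\subseteq[-L,L]$, and let $u$ be uniform on $[0,1]$.*

1. *If $d\le1/2$, then $\mathbb E\,|z(y+d+u)-z(y+u)|^{-1/2}\le7d^{-1/2}$.*
2. *We have $2d\le\mathbb E\,|\lambda(y+d+u)-\lambda(y+u)|\le\Lambda d$.*
3. *The function $z$ is 1-Lipschitz in $s$ and $C\beta$-Lipschitz in $\varrho$. For fixed $s$, the value $\lambda(s)$ is $C$-Lipschitz in $\varrho$, the jump points being excluded when $\beta=0$.*

*Proof.* The slope of $z$ is $1$ on segments I and $-1$ on segments III. On segments II and IV it is $(\varrho-1)/(\varrho+1)\in[1/5,1/2]$. In the variable $s$, segments I and III have length $1/2$, and the others have length at most $2\beta\Lambda\le1/8$. In particular, the turning points of $z$ are at least $1/2$ apart.

1. Let $h(u)=z(y+d+u)-z(y+u)$. If $(y+u,y+d+u)$ contains no turning point, then $|h(u)|\ge d/5$. At most three turning points are met as $u$ ranges over $[0,1]$. Each is met on an interval of length at most $d$, where $h$ is monotone and $|h'|\ge1$. The integral of $|h|^{-1/2}$ over such an interval is at most $\int_{-d/2}^{d/2}|t|^{-1/2}dt\le3\sqrt d$. The total is at most $\sqrt5\,d^{-1/2}+9\sqrt d\le7d^{-1/2}$.

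2. By monotonicity, the expectation equals $\int_y^{y+d}(\lambda(t)-\lambda(t+1))\,dt$. Every interval of length 1 contains a whole segment II or IV. Hence the integrand lies between 2 and $\Lambda$.

3. The claim about $s$ follows from the slopes. Now fix $s$. If $\beta=0$, the segments do not move with $\varrho$. If $\beta>0$, both functions are continuous and piecewise smooth in $\varrho$. On each piece, either $\lambda=4^i$, or $\lambda=\varrho4^i$, or $\lambda(1+1/\varrho)$ is constant. In all cases $|\partial\lambda/\partial\varrho|\le\Lambda$. On each segment one of $t_1,t_2$ is constant, so (11) gives $|\partial z/\partial\varrho|\le C\beta$. ∎

### 3.5 Proof of Theorem 3.2

**Upper bound.** By (8) and (10), samples that are not good contribute at most $C/\sqrt N$ when $N\ge C\log T$. Suppose that both samples are good.

Let $\chi$ be the largest difference between corresponding drought frequencies in the two samples. Hoeffding's inequality gives $\mathbb E\chi\le C\sqrt{(\log T)/N}$. Put $d_w=|s_w-s_w'|$. Lemmas 3.5 and 3.6(3) give
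$$
d_1=0,\qquad d_{w+1}\le gd_w+C\beta\chi,
$$
so $d_w\le C\beta\chi g^w$.

In amplifying and neutral weeks, $\|m_w-m_w'\|\le C\chi$. In folding weeks,
$$
\|m_w-m_w'\|\le C\chi+C|\lambda(s_w)-\lambda(s_w')|,
$$
where $\lambda$ is the first manager's function. By Lemma 3.6(2), averaging the last term over that week's $u$ gives at most $Cd_w$. Summing these terms over the folding weeks proves the upper bound in (5).

**Lower bound.** Let $\beta>0$. Introduce a third manager, marked with a tilde. This manager has the first manager's sample, except that the week-2 inflows of all scenarios are drawn afresh. The weeks are independent, so the third sample has the correct law and is independent of the second. The triangle inequality gives
$$
\mathbb E\max_{w<T}\|m_w-\tilde m_w\|\le2\operatorname{Sens}(\beta,N,T). \tag{15}
$$
From week 2 on, the first and third managers use identical functions $\Phi_w$. Now put $d_w=|s_w-\tilde s_w|$.

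*The initial error.* Week 1 is neutral. If both samples are good and the realized outcome of week 2 is normal, (12) gives
$$
d_2=\beta\Big|\sum_i(\varrho_i-\tilde\varrho_i)\Big|.
$$
The drought frequencies have a nonsingular covariance matrix. By the central limit theorem and the delta method, $\sqrt N\sum_i(\varrho_i-\tilde\varrho_i)$ tends to a nondegenerate normal law. Together with (10), this shows that for $N\ge C\log T$ the event
$$
\mathcal A=\{\text{both samples are good and }d_2\ge\beta/\sqrt N\}
$$
has probability at least $c$. We condition on the two samples and on the first two realized weeks, assuming that $\mathcal A$ holds.

*Growth of the error.* In an amplifying or neutral week $w\ge2$, we have $x^w-\tilde x^w=(s_w-\tilde s_w)a$. Thus $d_{w+1}=|a(S)|\,d_w$, where $S$ belongs to week $w+1$. In a drought, $S$ is either $\{1\}$ or some $B_i^c$, and $a(S)=1$. In a normal week, $a(S)$ is the gain.

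So a neutral week leaves $d_w$ unchanged. An amplifying week multiplies the conditional expectation of $d_w^{-1/2}$ by at most $g^{-1/2}+\varepsilon$. In a folding week, $d_{w+1}=|z(s_w)-z(\tilde s_w)|$.

Let $\delta_j=d_{jq}$ be the distance in the $j$-th folding week. Let $\mathcal F_j$ contain all realized data through that week, except its number $u$. Then $\delta_j$ is $\mathcal F_j$-measurable. By (6) and Lemma 3.6(1),
$$
\mathbb E\,\delta_1^{-1/2}\le\gamma^{-q/2}d_2^{-1/2},\qquad
\mathbb E\big[\delta_{j+1}^{-1/2}\mid\mathcal F_j\big]\le\gamma^{-q/2}\delta_j^{-1/2}\quad\text{on }\{0<\delta_j\le\tfrac12\}. \tag{16}
$$
For $T>q$, put
$$
J=\Big\lfloor\frac{T-1}q\Big\rfloor,\qquad
\zeta=\frac14\min\Big\{1,\frac{\beta\gamma^{qJ}}{\sqrt N}\Big\},\qquad
\tau=\min\{j\ge1:\delta_j>\zeta\}.
$$
Iterating (16) gives
$$
\zeta^{-1/2}\,\mathbb P(\tau>J)\le\mathbb E\big[\delta_J^{-1/2};\ \tau\ge J\big]\le(\gamma^{qJ}d_2)^{-1/2}\le(4\zeta)^{-1/2}.
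$$
Hence $\mathbb P(\tau\le J)\ge1/2$.

*From storage to prices.* By (13) and Lemma 3.6(2),
$$
\mathbb E\big[\|m_{jq}-\tilde m_{jq}\|\mid\mathcal F_j\big]\ge4f\cdot2\delta_j\ge6p\,\delta_j.
$$
The events $\{\tau=j\}\in\mathcal F_j$ are disjoint. Summing over $j\le J$ and removing the conditioning, we obtain
$$
\mathbb E\max_{w<T}\|m_w-\tilde m_w\|\ge3p\,\zeta\,\mathbb P(\mathcal A).
$$
Since $qJ\ge T-q$, this and (15) prove the lower bound in (5). ∎

## 4 The largest possible amplification

Consider now any system (1) with $n$ reservoirs and any number of zones and thermal plants. As in [5], assume relatively complete recourse, so that (3) is solvable for every initial storage within its bounds. Fix the sample and the realized inflows, and write the decision as $v^w=\Psi_w(v^{w-1})$.

**Theorem 4.1.** *For all $\beta\ge0$ and $N\ge1$, and all storage vectors $v,v'$ within their bounds,*
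$$
\|\Psi_w(v)-\Psi_w(v')\|\le\Delta_n\|v-v'\|.
$$

*Proof.* Match the positive coordinates of $v'-v$ with the negative ones. This writes $v'-v$ as a sum of nonnegative multiples of vectors $\pm e_i$ and $e_i-e_j$, with total weight $\|v'-v\|$ and without cancellation. The intermediate storage vectors stay within the bounds. So it suffices to treat $v'=v+t_0h$, where $t_0>0$ and $h$ is one of these vectors.

*Network structure.* Write (3) in extensive form, with initial storage $v+th$. When $\beta>0$, include the residuals $y$ of (2) as variables. The objective is separable and convex, and the inequality constraints are bounds.

The equations form $N+1$ blocks, one for the current week and one for each scenario. Change the sign of the demand equations. Every variable other than the end-of-week storage then occurs in a single block, with at most one coefficient $+1$ and at most one coefficient $-1$. The same holds for the column of $t$. After adding a root node to each block, we regard these variables as arcs. The end-of-week storage of reservoir $j$ occurs in one equation of each block, with a sign that depends only on the block.

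Let $\mathcal K$ be the kernel of the whole matrix, including the column of $t$. A *circuit* is a nonzero vector of $\mathcal K$ with minimal support.

*Claim: if a circuit has $t$-component 1 and end-of-week storage component $x$, then $\|x\|\le\Delta_n$.*

In each block, take the graph formed by the arcs in the circuit's support, leaving out $t$. Consider a pair $(\bar t,\bar x)$ with $\bar x_j=0$ whenever $x_j=0$. It extends to a vector of $\mathcal K$ supported within the circuit exactly when its contributions sum to zero on every connected component not containing a root.

All these conditions have the form $\bar x(B)=0$ or $\bar x(B)=\pm\bar t$. The second form occurs at most twice. If it occurs twice, the signs are opposite and the sets are disjoint, and we replace one of the two equations by their sum. We obtain a system with zero-one rows in which at most one right-hand side involves $\bar t$.

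This system has rank $n$. Otherwise a solution with $\bar t=0$ and $\bar x\ne0$ would contradict the minimality of the support. Choose $n$ independent rows, forming a matrix $A$. Either $x=0$ or, after reordering the rows, $Ax=\pm e_1$. In the latter case, let $A_B$ be $A$ with its first row replaced by $\mathbf 1_B$. Cramer's rule gives
$$
|x(B)|=\frac{|\det A_B|}{|\det A|}\le\Delta_n,
$$
which proves the claim.

*Comparison of solutions.* Let $Z$ and $Z'$ be optimal solutions for $t=0$ and $t=t_0$, with end-of-week storage $\Psi_w(v)$ and $\Psi_w(v')$. Every vector of a subspace is a sum of circuits whose nonzero entries have the signs of the corresponding entries of that vector [11]. Apply this to $(t_0,Z'-Z)\in\mathcal K$. Let $(0,Y)$ be the sum of the circuits with zero $t$-component.

Each coordinate of $Y$ lies between 0 and the corresponding coordinate of $Z'-Z$. Therefore $Z+Y$ and $Z'-Y$ are feasible for their respective problems, and
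$$
\psi(Z+Y)+\psi(Z'-Y)\le\psi(Z)+\psi(Z')
$$
for every separable convex function $\psi$.

Taking $\psi$ to be the objective shows that both new points are optimal. Next take $\psi$ to be the squared distance used to break ties. The selected storage vectors are its unique minimizers among optimal storage vectors, so the storage component of $Y$ is zero.

The remaining circuits have positive $t$-components that sum to $t_0$. The claim now gives $\|\Psi_w(v')-\Psi_w(v)\|\le\Delta_nt_0$. ∎

To apply this to two managers, we separate the disagreement created in one week from the disagreement inherited from earlier weeks. For $\beta>0$, let
$$
\epsilon_w=\|\Psi_w(v'^{\,w-1})-\Psi_w'(v'^{\,w-1})\|,\qquad
\epsilon_w^*=\|\nabla\Phi_w(v'^{\,w})-\nabla\Phi_w'(v'^{\,w})\|.
$$
These compare the two samples' decisions and mean prices at a common storage.

**Corollary 4.2.** *For $\beta>0$, all samples and all realized inflows,*
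$$
\|m_w-m_w'\|\le\epsilon_w^*+\frac{\sqrt{2n}}\beta\sum_{i=1}^w\Delta_n^{\,w-i}\epsilon_i .
$$

*Proof.* Theorem 4.1 gives $\|v^w-v'^{\,w}\|\le\Delta_n\|v^{w-1}-v'^{\,w-1}\|+\epsilon_w$. We have $m_w=-\nabla\Phi_w(v^w)$, and $\nabla\Phi_w$ is $1/\beta$-Lipschitz in the Euclidean norm. It remains to use $\|y\|\le\sqrt n\,|y|$ and $|y|\le\sqrt2\,\|y\|$. ∎

In the system of Section 3, Lemmas 3.4–3.6 give $\epsilon_w\le C\beta\chi$ and $\epsilon_w^*\le C\chi$ for good samples. Each weekly problem is thus stable on its own, and the exponential factor in (5) comes entirely from propagation. The corollary shows that no system propagates errors at a rate above $\Delta_n$. By Proposition 3.1, our examples approach that rate for $3\le n\le6$, and match its logarithm asymptotically as $n\to\infty$. For $n\le2$ we have $\Delta_n=1$, so the weekly errors at most add up.

## Concluding Remarks

The better sample stability of RRH observed in [5] does not extend to all systems of the same type. In the worst case, regularization raises the number of scenarios needed for reproducible prices from logarithmic to exponential in the horizon. This is compatible with the convergence results of [5, 9] as $\beta\to0$. In our examples, however, reproducibility with polynomially many scenarios (at least $C\log T$) requires $\beta$ to be exponentially small in $T$. Choosing $\beta$ by a fixed tolerance on the constraint violation gives no such protection, since the violation here is $O(\beta)$ in every week.

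The systems are artificial. They have rare droughts, a steep merit order and bounds that vary within the week, and we have not optimized the constants. They do not show that the Northern European data behave in this way. We also leave open the exact worst-case rate for $n\ge7$.

The proof suggests a precaution: use the regularized problem to quote prices, but pass the unregularized decision to the next week. In our examples, managers with good samples then share the same storage. Formulas (12) and (13) and Lemma 3.6(3) restore the bound $C\sqrt{(\log T)/N}$.
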